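# Uniqueness of the equilibrium of the 1-dimensional Competitive Learning Vector Quantization algorithm without ln-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distortion of a scalar distribution with a ln-concave density is known to have a single critical point. We show that no shape assumption is needed once the number of prototypes is large. Uniqueness then holds for the $L^r$-distortion, $r\ge1$, whenever $(\ln f)''$ is locally integrable and the density $f$ is regular at the two ends of its support. The density may have many modes, heavy tails or poles at the endpoints. Finite mixtures of Normal, Student, Gamma or Beta distributions are covered. The proof combines an averaging argument with a discrete Hardy inequality. Counter-examples show that the assumption at the ends cannot be dropped, and that the Lipschitz modulus of continuity for $f'$, which suffices, cannot be replaced by a weaker one.

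The *Competitive Learning Vector Quantization* (VQ) algorithm fits $n$ prototypes to a stream of independent examples with distribution $\mu$. We consider scalar examples whose density $f$ is positive on an interval $I=(m,M)$, possibly unbounded, and zero elsewhere. Let $r\ge 1$ and suppose that $\mu$ has a finite moment of order $r$. The *distortion* is

$$E_n(x_1,\dots,x_n):=\int_I\min_{1\le i\le n}|u-x_i|^r f(u)\,du ,$$

and the VQ algorithm is its stochastic gradient descent when $r=2$. Minimizers exist and, up to a permutation, belong to $F_n:=\{x\,/\,m<x_1<\dots<x_n<M\}$ (see [9, §4]). A descent method may end at a zero of $\nabla E_n$ that is not optimal, so one wants to know when $F_n$ contains only one such *equilibrium*.

The classical answer is ln-concavity of $f$. It goes back to Fleischer [7], Trushkin [15] and Kieffer [11], and Lamberton and Pagès [12] obtained it from the Mountain pass Lemma. The recent versions for dual quantization [10] and Bregman divergences [2] keep this assumption. A few other families, such as the Pareto and power distributions, can be treated by explicit recursions [8]. At a fixed level $n$ some restriction is unavoidable, as the counter-example in [12] shows.

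For large $n$, the closest results come from approximation theory. Barrow, Chui, Smith and Ward [1], then Chow [6], proved "eventual uniqueness" of the best piecewise polynomial approximation with free knots. They consider a sufficiently smooth function on $[0,1]$ whose derivative of the relevant order does not vanish. Quadratic quantization is piecewise constant approximation of the quantile function, so their setting corresponds to a smooth density bounded away from $0$ and $\infty$ on a compact interval. We claim no novelty in that case. It excludes every unbounded distribution, and every density that vanishes or blows up at an endpoint. For these, the outermost cells never become small compared with the scale on which $f$ varies, so Taylor expansions do not control them.

Below we prove eventual uniqueness for such distributions, for every $r\ge1$, under a smoothness assumption that is sharp in terms of moduli of continuity. The proof also gives uniqueness at all levels simultaneously in a neighborhood of each smooth ln-concave density.

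## 1 The main result

Set $\varphi:=\ln f$. We call the end $M$ *regular* if there are a positive $C^2$ function $\ell$ near $M$, with $\int^M du/\ell(u)=+\infty$, and real numbers $\gamma$ and $p>\gamma+r\max(\gamma,0)$ such that, as $u\to M$,

$$\ell'\to\gamma,\qquad \ell\ell''\to0,\qquad \ell\varphi'\to-p,\qquad \operatorname{ess\,limsup}\ \ell^2\varphi''\le p\gamma. \tag{1}$$

Regularity of $m$ is defined through the reflection $u\mapsto-u$. This is a condition of von Mises type. For a tail $f(u)=u^{-p}$ one takes $\ell(u)=u$, and $p>r+1$ is just the moment condition.

**Theorem 1** *Let $r\ge1$ and assume*

$$(\mathcal R)\equiv\begin{cases}(i)&\varphi\text{ is }C^1\text{ on }I\text{ and }\varphi'\text{ is locally absolutely continuous},\\ (ii)&\text{each end of }I\text{ is regular, or has a neighborhood on which }\varphi\text{ is concave}.\end{cases}$$

*(a) There exists $n_0$ such that, for every $n\ge n_0$, $\nabla E_n$ has exactly one zero in $F_n$. This zero is the global minimum of $E_n$, and the Hessian there is positive definite.*

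*(b) Suppose moreover that $\varphi$ is concave on $I$, and fix a compact subset of $I$. There exists $\delta>0$ such that (a) holds with $n_0=1$ for every density proportional to $fe^{\chi}$, where $\chi$ is a $C^1$ function supported in that compact set, $\chi'$ is absolutely continuous and $\int|\chi''|\le\delta$.*

Some notation is needed. Put $\psi(t):=\operatorname{sign}(t)|t|^{r-1}$ and $g:=f^{1/(r+1)}$. For $x\in F_n$ and $1\le i<n$, let

$$b_i:=\frac{x_i+x_{i+1}}2,\qquad h_i:=\frac{x_{i+1}-x_i}2,\qquad c_i:=\frac12h_i^{r-1}f(b_i).$$

Let also $b_0:=m$, $b_n:=M$, $h_0:=x_1-m$ and $h_n:=M-x_n$. The cell of $x_i$ is $C_i:=(b_{i-1},b_i)$, and we set

$$G_i(x):=\int_{C_i}\psi(u-x_i)f(u)\,du,\qquad W_i:=\int_{C_i}|u-x_i|^rf(u)\,du .$$

Then $\nabla E_n=-rG$. The map $G$ is $C^1$. To see this, split $f$ into a $C^1$ function with small support around $x_i$ and a function vanishing near $x_i$, then differentiate the density in the first integral and $\psi$ in the second.

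The matrix $H:=-DG=\frac1r\nabla^2E_n$ is tridiagonal, with $H_{i,i+1}=-c_i<0$. Its $i$-th row sums to $-q_i$, where $q_i:=\frac{d}{ds}G_i(x_1+s,\dots,x_n+s)|_{s=0}$. Hence

$$(Hv|v)=\sum_{i=1}^{n-1}c_i(v_{i+1}-v_i)^2-\sum_{i=1}^nq_iv_i^2. \tag{2}$$

The proofs in [3] and [12] rest on the fact that ln-concavity makes every $q_i$ nonpositive at an equilibrium. Here the $q_i$ may have either sign, and the first sum has to compensate for the second. The following lemma does this near the ends, uniformly in $n$.

**Lemma 2** *Assume $(\mathcal R)$.*

*(a) For every $B\in I$ there is $B'\in I$ such that, for all $n$ and $x\in F_n$, the conditions $G_i(x)\ge0$ and $x_i>B'$ imply $i\ge2$ and $x_{i-1}>B$.*

*(b) There are $B_0\in I$ and continuous functions $\beta$ and $\sigma$ on $[B_0,M)$, with $\sigma<-g'/g$, such that the following holds. For every $n$, every equilibrium $x\in F_n$, every $k<n$ with $x_k\ge B_0$ and every $v\in\mathbb R^n$,*

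$$h_k\le \beta(b_k)\,(n-k)^{-1/(r+1)}, \tag{3}$$

$$T_k(v):=\sum_{i=k}^{n-1}c_i(v_{i+1}-v_i)^2-\sum_{i=k+1}^nq_iv_i^2\ \ge\ -\sigma(x_k)\,h_k^rf(b_k)\,v_k^2. \tag{4}$$

By reflection, the same statements hold at $m$. We denote the corresponding objects by $A'$, $A_0$ and $\tilde\sigma$, with $\tilde\sigma<g'/g$.

**Proof of lemma 2:** **Step 1** ($\varphi$ is concave near $M$): If $\varphi'\ge0$ near $M$, then $M$ is finite and $\varphi'$ is bounded near $M$. The end is then regular with $\ell=M-u$, $\gamma=-1$, $p=0$, and is covered by Steps 2 and 3. So assume that $\varphi'\le-\kappa<0$ near $M$.

Define $\theta(y)>0$ by $\theta(y)^r=2r\int_0^{M-y}t^{r-1}e^{-\kappa t}dt$. This function is bounded, and $y-2\theta(y)\to M$ as $y\to M$. For $y$ close to $M$,

$$\int_{y-\theta(y)}^M\psi(u-y)f(u)\,du\le f(y)\Big(\int_0^{M-y}t^{r-1}e^{-\kappa t}dt-\frac{\theta(y)^r}r\Big)<0 .$$

Thus $G_i(x)\ge0$ forces $h_{i-1}<\theta(x_i)$ when $x_i$ is close to $M$. This proves (a).

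Now let $x$ and $k$ be as in (b), with $B_0$ close to $M$. The numbers $d_i:=h_i$, $k\le i<n$, are bounded by a constant. For $k<i<n$, the equation $G_i=0$ gives

$$\int_0^{d_i}z^{r-1}dz\ \ge\ \int_0^{d_{i-1}}z^{r-1}(1+\kappa z)\,dz. \tag{5}$$

So $d_i$ increases with $i$, and $d_i^r-d_{i-1}^r\ge\frac{r\kappa}{r+1}d_k^{r+1}$. Summation bounds $(n-k)d_k^{r+1}$ by a constant, which is (3).

Finally,

$$\frac{G_i(x_1+s,\dots,x_n+s)}{f(x_i+s)}=\int_{-h_{i-1}}^{h_i}\psi(t)\,\frac{f(x_i+s+t)}{f(x_i+s)}\,dt, \tag{6}$$

where $h_0$ and $h_n$ are to be read as $+\infty$. For $i>k$, concavity makes the integrand nonincreasing in $s$. Since $G_i(x)=0$, we get $q_i\le0$, and (4) holds with $\sigma=0$.

**Step 2** (the cells near a regular end): Let $\Phi_s$ be the flow of the vector field $\ell$, defined by $\int_y^{\Phi_sy}du/\ell=s$. For any fixed $\Theta$ and $y$ close to $M$, it is defined for all $s\ge-\Theta$. By (1), uniformly in $s\ge-\Theta$ as $y\to M$,

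$$\ell(\Phi_sy)=\ell(y)e^{(\gamma+o(1))s},\qquad f(\Phi_sy)=f(y)e^{-(p+o(1))s}. \tag{7}$$

In particular $(\Phi_sy-y)/\ell(y)\to\tau(s):=\int_0^se^{\gamma t}dt$. As $p>\gamma+r\max(\gamma,0)$, dominated convergence gives, for each $\theta>0$,

$$\frac1{\ell(y)^rf(y)}\int_{\Phi_{-\theta}y}^M\psi(u-y)f(u)\,du\longrightarrow N(\theta):=\int_{-\theta}^{\infty}\psi(\tau(s))e^{(\gamma-p)s}ds .$$

We claim that $\theta$ and $\Theta$ can be chosen with $N(\theta)<0$ and $|\tau(-\Theta)|>2|\tau(-\theta)|$. If $\gamma\le0$, this holds because $N(\theta)$ and $\tau(-\theta)$ both tend to $-\infty$ as $\theta\to\infty$. If $\gamma>0$, the substitution $z=(1-e^{-\gamma s})/\gamma$ gives

$$N\Big(\frac{\ln2}\gamma\Big)=\int_{-1/\gamma}^{1/\gamma}\psi(z)(1-\gamma z)^{p/\gamma-r-1}dz<0,$$

because the exponent is positive. A slightly smaller $\theta$ then satisfies both $N(\theta)<0$ and $2|\tau(-\theta)|<1/\gamma=|\tau(-\infty)|$. The claim follows.

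If $x_i$ is close to $M$ and $G_i(x)\ge0$, we therefore have $b_{i-1}>\Phi_{-\theta}x_i$. Hence $i\ge2$ and $x_{i-1}=2b_{i-1}-x_i>\Phi_{-\Theta}x_i$. This proves (a).

Let now $x$ and $k$ be as in (b), and write $\ell_i:=\ell(x_i)$. In the rest of the proof, $o(1)$ denotes a quantity tending to $0$ as $B_0\to M$, uniformly in $n$, $x$ and the indices. The constants $C$ are uniform in the same sense. By the preceding paragraph and (7), for $k\le i<n$ the functions $\ell$ and $f$ vary by bounded factors on $[x_i,x_{i+1}]$, and $d_i:=h_i/\ell(b_i)\le C$.

For $k<i<n$, use the variable $z=(u-x_i)/\ell(u)$ on $C_i$. Then $dz/du=a/\ell^2$, where $a(u):=\ell(u)-(u-x_i)\ell'(u)$. We have $a'=-(u-x_i)\ell''=o(1)$, so $a=(1+o(1))\ell_i$. The equation $G_i=0$ becomes

$$\int_{-d_{i-1}}^{d_i}\psi(z)\,\Omega\,dz=0,\qquad \Omega:=\frac{\ell^{r+1}f}{a},\qquad \frac{d\ln\Omega}{dz}=\frac\ell a\big((r+1)\gamma-p+o(1)\big).$$

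Our assumption on $p$ implies $p>(r+1)\gamma$. The last derivative is thus at most some constant $-\kappa<0$. So (5) holds again, and (3) follows with $\beta=C\ell$.

**Step 3** (the Hessian near a regular end): We first show that $(\ell_i)$ is almost a supersolution:

$$\ell_i(H\ell)_i\ge-o(1)W_i\qquad(k<i\le n),\qquad\text{where }(H\ell)_i:=\sum_{|j-i|\le1}H_{ij}\ell_j. \tag{8}$$

Regard $G_i$ as a function of $b_{i-1}$, $x_i$, $b_i$, and move these points by $\Phi_s$, the end $M$ staying fixed. After the substitution $u\mapsto\Phi_su$, whose Jacobian is $\ell(\Phi_su)/\ell(u)$, the derivative at $s=0$ is

$$D_i=\int_{C_i}\psi(u-x_i)Z(u)f(u)\,du,\qquad Z:=(r-1)\lambda+\ell'+\ell\varphi',\qquad\lambda(u):=\frac{\ell(u)-\ell_i}{u-x_i}.$$

Differentiation under the integral is legitimate, even for $i=n$, because the logarithmic derivative in $s$ of the integrand is bounded.

By (1), $\ell(\ell\varphi')'\le o(1)$ a.e. Hence $Z'\le o(1)/\ell_i$ a.e. on $C_i\cap(m,\Phi_\Theta x_i]$. On the rest of $C_i$ we have $u-x_i\ge\ell_i/C$ and $Z(u)-Z(x_i)=o(1)$. So on the whole cell

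$$\psi(u-x_i)\big(Z(u)-Z(x_i)\big)\le o(1)\,|u-x_i|^r/\ell_i .$$

Since $G_i=0$, this gives $\ell_iD_i\le o(1)W_i$.

The number $-(H\ell)_i$ is the same derivative, except that each midpoint $b_j$ bounding $C_i$ moves with speed $(\ell_j+\ell_{j+1})/2$ instead of $\ell(b_j)$. The two speeds differ by $o(1)h_j^2/\ell_i$. Moreover $\partial G_i/\partial b_j=2c_j$ and $c_jh_j^2\le CW_i$. This proves (8).

Next we prove a Hardy inequality. Put $\Pi_i:=h_i^r\ell(b_i)f(b_i)$ for $i<n$, and $\Pi_n:=0$. Integrate over $C_i$ the identity

$$\big(|u-x_i|^r\ell f\big)'=r\ell_i\,\psi(u-x_i)f+(r\lambda+\ell'+\ell\varphi')\,|u-x_i|^rf .$$

The first term on the right contributes $0$, and for $i=n$ the boundary term at $M$ is nonnegative. Hence $\Pi_{i-1}-\Pi_i\ge(p-(r+1)\gamma-o(1))W_i$ for $k<i\le n$. We also have $W_{i+1}\ge h_i^{r+1}f(b_i)/C$. Therefore $S_i:=\sum_{j>i}W_j$ satisfies

$$S_i\le C\,\Pi_i,\qquad S_i^2/W_{i+1}\le C\,c_i\ell_i\ell_{i+1}\qquad(k\le i<n).$$

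For real numbers $w_k,\dots,w_n$, summation by parts and the inequality $w_{i+1}^2-w_i^2\le2w_{i+1}(w_{i+1}-w_i)$ give

$$\sum_{i>k}W_iw_i^2\le S_kw_k^2+\frac12\sum_{i>k}W_iw_i^2+2\sum_{i=k}^{n-1}\frac{S_i^2}{W_{i+1}}(w_{i+1}-w_i)^2 .$$

Consequently

$$\sum_{i>k}W_iw_i^2\le C\,\Pi_kw_k^2+C\sum_{i=k}^{n-1}c_i\ell_i\ell_{i+1}(w_{i+1}-w_i)^2. \tag{9}$$

Now make the classical ground state substitution $v_i=\ell_iw_i$. Expanding the squares yields

$$T_k(v)=\sum_{i=k}^{n-1}c_i\ell_i\ell_{i+1}(w_{i+1}-w_i)^2+\sum_{i>k}\ell_i(H\ell)_iw_i^2-c_k(\ell_{k+1}-\ell_k)\ell_kw_k^2 .$$

By (8) and (9), the two sums add up to at least $-o(1)\Pi_kw_k^2$. Also $c_k(\ell_{k+1}-\ell_k)=(\gamma+o(1))h_k^rf(b_k)$. Thus

$$T_k(v)\ge-(\gamma+o(1))\,h_k^rf(b_k)\,v_k^2/\ell_k .$$

Fix $\gamma'$ with $\gamma<\gamma'<p/(r+1)$ and put $\sigma:=\gamma'/\ell$. For $B_0$ close enough to $M$, (4) holds and $\sigma<-\varphi'/(r+1)=-g'/g$. $\diamond$

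**Proof of theorem 1:** Fix $J=[A,B]\subset I$ with $A<B$, $A<A_0$ and $B>B_0$. Fix a compact interval $U\subset I$ containing $J$, $A'$ and $B'$ in its interior. In Steps 1 and 2 we consider an arbitrary sequence of equilibria whose levels $n$ tend to infinity, and $o(1)$ refers to this limit.

**Step 1** (the size of the cells): We show that there is $\eta=\eta_n\to0$ such that, uniformly over the indices $i$ with $x_i\in U$, one has $1<i<n$ and

$$h_{i-1}g(b_{i-1})=(1+o(1))\eta,\qquad h_ig(b_i)=(1+o(1))\eta. \tag{10}$$

This is a local form of the classical point density $f^{1/(r+1)}$ of optimal quantizers (see [9]). We need it for every equilibrium.

First, some prototype in $U$ is adjacent to a gap of length $o(1)$. Indeed, one of $J$, $(B,M)$, $(m,A)$ contains at least $n/3$ prototypes. For $J$ the assertion is clear. For $(B,M)$, let $x_k$ be the first prototype beyond $B$. Two applications of Lemma 2(a) show that $x_k\le B'$ and that $x_{k+1}$ stays away from $M$. Then $h_k\to0$ by (3). The third case is symmetric.

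Suppose now that $x_i\in U$ and that $t:=\min(h_{i-1},h_i)$ is small. The equation $G_i=0$ reads

$$\int_0^{h_i}z^{r-1}f(x_i+z)\,dz=\int_0^{h_{i-1}}z^{r-1}f(x_i-z)\,dz .$$

Since $f$ is positive and uniformly continuous near $U$, it forces $\max(h_{i-1},h_i)\le2t$, hence $1<i<n$. A first order expansion of $f$ then gives

$$\frac{h_i^r-h_{i-1}^r}{r}=-\frac{\varphi'(x_i)}{r+1}\big(h_i^{r+1}+h_{i-1}^{r+1}\big)+o(t^{r+1})\qquad(t\to0).$$

So $h_i/h_{i-1}=1+O(t)$ and $\ln(h_i/h_{i-1})=-\frac{\varphi'(x_i)}{r+1}|C_i|+o(t)$. In other words, for $t$ below some $t_0>0$,

$$\big|\ln\big(h_ig(b_i)\big)-\ln\big(h_{i-1}g(b_{i-1})\big)\big|\le\epsilon(t)\,|C_i|, \tag{11}$$

where $\epsilon\le1$ and $\epsilon(0+)=0$. Both $t_0$ and $\epsilon$ depend only on a bound and a modulus of continuity for $\varphi'$ on a fixed neighborhood of $U$.

Start from the small gap and apply (11) cell after cell, in both directions. The total length of the cells met is bounded. Their half-widths therefore stay within a constant factor of the initial one, and so remain below $t_0$. The induction reaches every prototype in $U$, and the errors in (11) add up to $o(1)$. This proves (10). It also shows that the first and last prototypes in $U$ tend to the endpoints of $U$, since their outer neighbors are at distance $o(1)$ and lie outside $U$.

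**Step 2** (for large $n$, $H$ is positive definite at every equilibrium): Suppose not. Along some sequence of equilibria, $H$ then has an eigenvector $v$ with $(Hv|v)\le0$. Let $x_j,\dots,x_k$ be the prototypes in $J$. By Step 1, $x_j\to A$ and $x_k\to B$. As $H$ is tridiagonal with nonzero off-diagonal entries, $v$ cannot vanish at two consecutive indices. We normalize it by $\max_{j\le i\le k}|v_i|=1$.

Let $V_n$ be the piecewise affine function on $J$ with $V_n(x_i)=v_i$, constant outside $[x_j,x_k]$. By (10), $2h_ic_i=h_i^rf(b_i)=(1+o(1))\eta^rg(b_i)$. So (2), together with (4) at both ends, gives

$$(1+o(1))\int_JgV_n'^2-\eta^{-r}\sum_{i=j}^kq_iv_i^2-(\sigma g)(B)\,v_k^2-(\tilde\sigma g)(A)\,v_j^2\le o(1). \tag{12}$$

For $s\in C_i$ put $K_i(s):=\int_s^{b_i}\psi(u-x_i)f(u)\,du$. Since $G_i=0$, this function is positive in $C_i$ and vanishes at both endpoints. Integration by parts gives

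$$q_i=\int_{C_i}\psi(u-x_i)f(u)\varphi'(u)\,du=\int_{C_i}K_i\,\varphi'',\qquad\int_{C_i}K_i=W_i. \tag{13}$$

By (10), $K_i\le C\eta^r$ and $W_i=(1+o(1))\eta^rg(x_i)|C_i|/(r+1)$ for $j\le i\le k$. Hence

$$\eta^{-r}\sum_{i=j}^kq_iv_i^2=\int_UP_n\varphi'',\qquad P_n:=\eta^{-r}\sum_{i=j}^kv_i^2K_i\mathbf 1_{C_i},\qquad0\le P_n\le C .$$

As $\varphi''\in L^1(U)$, (12) shows that $(V_n)$ is bounded in $H^1(J)$. A subsequence converges weakly in $H^1(J)$, and uniformly, to some $V$ with $\max_J|V|=1$.

The functions $P_n$ oscillate. However, by the estimate on $W_i$, their integrals over any interval converge to that of $gV^2\mathbf 1_J/(r+1)$. They are uniformly bounded and step functions are dense in $L^1(U)$, so

$$\int_UP_n\varphi''\longrightarrow\frac1{r+1}\int_JgV^2\varphi''=\int_Jg(\ln g)''V^2 .$$

Pass to the limit in (12), using weak lower semicontinuity for the first term. Then apply the identity

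$$gV'^2-g(\ln g)''V^2=\frac{((gV)')^2}{g}-(g'V^2)' .$$

We obtain

$$\int_J\frac{((gV)')^2}{g}+(-g'-\sigma g)(B)\,V(B)^2+(g'-\tilde\sigma g)(A)\,V(A)^2\le0 .$$

Both boundary coefficients are positive by Lemma 2. So $gV$ is constant and $V(B)=0$. Hence $V=0$, a contradiction.

**Step 3** (uniqueness): Fix a level $n$ at which $H$ is positive definite at every equilibrium. We use the shooting method of Max [13] where [12] uses the Mountain pass Lemma.

Let $O$ be the set of $s\in I$ for which some $x\in F_n$ satisfies $x_1=s$ and $G_1=\dots=G_{n-1}=0$. The function $G_i$ depends only on $x_{i-1},x_i,x_{i+1}$, and $\partial G_i/\partial x_{i+1}=c_i>0$. So this point $x=x(s)$ is unique. By the implicit function theorem, $O$ is open and $x(\cdot)$ is $C^1$. The equilibria correspond to the zeros of $R(s):=G_n(x(s))$.

At such a zero, $Hx'(s)=-R'(s)e_n$, where $e_n$ is the last basis vector. Since $x_1'(s)=1$ and $(H^{-1})_{1n}=c_1\cdots c_{n-1}/\det H>0$, we get $R'(s)<0$.

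The set $O_+:=\{s\in O\,/\,R(s)\ge0\}$ is closed in $I$. Indeed, let $s_\nu\in O_+$ tend to $s\in I$. Applying Lemma 2(a) successively to $x_2,\dots,x_n$ shows that the components of $x(s_\nu)$ stay in a compact subset of $I$. Let $x$ be a limit point. If $i$ were the first index with $x_i=x_{i+1}$, then along a subsequence $G_i(x(s_\nu))$ would tend to $\int_{b_{i-1}}^{x_i}\psi(u-x_i)f(u)\,du<0$, which is impossible. So $x\in F_n$, and $s\in O_+$ by continuity.

Suppose that $R$ has two zeros $s<s'$, and let $s_*:=\inf\{t>s\,/\,t\le s',\ [t,s']\subset O_+\}$. Since $R<0$ just to the right of $s$, we have $s_*>s$. By closedness, $s_*\in O_+$. Either $R(s_*)>0$, or $R(s_*)=0$ and $R'(s_*)<0$. In both cases $O_+$ contains a left neighborhood of $s_*$, which contradicts its definition. There is therefore at most one equilibrium. The global minimum is an equilibrium, so (a) is proved.

**Step 4** (proof of (b)): The perturbed densities satisfy $(\mathcal R)$, and normalizing constants play no role. If (b) fails, Step 3 provides functions $\chi_\nu$ with $\int|\chi_\nu''|\to0$, levels $n_\nu$, and equilibria $x^\nu$ for $fe^{\chi_\nu}$ at which the Hessian is not positive definite. Note that $\chi_\nu\to0$ in $C^1$. The proof of Lemma 2 involves the density only near the ends, so the lemma holds uniformly in $\nu$. After extraction, either $n_\nu\to\infty$ or $n_\nu$ is constant.

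If $n_\nu\to\infty$, Step 1 applies because the functions $\varphi'+\chi_\nu'$ are bounded and equicontinuous near $U$. In Step 2, $g$ is multiplied by $1+o(1)$, and the additional term $\int P_n\chi_\nu''$ tends to $0$. We reach the same contradiction.

If $n_\nu=n$, Lemma 2(a) at both ends keeps all the prototypes in a compact subset of $I$. As in Step 3, a subsequence of $(x^\nu)$ converges to some $x\in F_n$. This is an equilibrium for $f$ at which, by continuity, $H$ is not positive definite. Concavity, (6) and Fatou's lemma give

$$q_i\le\int_{C_i}\psi(u-x_i)\big(\varphi'(u)-\varphi'(x_i)\big)f(u)\,du\le0\qquad(1\le i\le n).$$

In view of (2), all the $q_i$ must vanish. So $\varphi'$ is constant on each cell, hence on $I$. Then one end, say $M$, is finite with $f(M-)>0$, and (6) gives $q_n\le-(M-x_n)^{r-1}f(M-)<0$. This is a contradiction. $\diamond$

**Remark:** The identity used in Step 2 has a simple origin. The continuous limit of the distortion is a multiple of $\int_0^1f(X)X'^{\,r+1}$ (see [4]). In the unknown $Y=\int^Xg$ it becomes $\int_0^1Y'^{\,r+1}$, which is convex whatever $f$ is. The next examples show that $E_n$ need not inherit uniqueness from this limit.

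**A counter-example with a single corner:** Let $r\ge1$, $\varepsilon>0$, and let $f$ be proportional to $\exp\big(-|u|+\varepsilon(1-|u|)_+^3\big)$ on $\mathbb R$. It satisfies $(\mathcal R)$ except for a concave corner at $0$. For even $n$, take an optimal $(n/2)$-tuple for the restriction of $f$ to $(0,\infty)$ and add its mirror image. This is an equilibrium with $b_{n/2}=0$.

The corner lies in no open cell, so (2) and (13) remain valid. Away from $0$, $\varphi''$ is nonnegative and not identically zero. Hence $(Hv|v)=-\sum q_i<0$ for $v=(1,\dots,1)$. This equilibrium is not a minimum, so *uniqueness fails at every even level*. Letting $\varepsilon\to0$ shows that such densities come arbitrarily close to the Laplace density.

**Counter-examples to any weaker modulus of continuity, and to the removal of $(\mathcal R)(ii)$:** Take $r=2$. Each of the following exists and has several equilibria at infinitely many levels.

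1. A positive density on $(0,1)$, constant near both ends, with $|f'(u)-f'(u')|\le\varpi(|u-u'|)$. Here $\varpi$ is any prescribed concave modulus of continuity such that $\varpi(t)/t\to\infty$ as $t\to0$.
2. A positive $C^\infty$ density on $\mathbb R$, lying between $1/2$ and $3/2$ times the standard Normal density.

Both come from one perturbation. Let $f$ be a $C^\infty$ density satisfying $(\mathcal R)$, let $L\subset I$ be a compact interval, and let $V\ne0$ be a smooth function supported in the interior of $L$. Let $x$ be the equilibrium at a large level $n$, and put $v_i:=V(x_i)$. Choosing $J\supset L$, we get $(Hv|v)=O(\eta^2)$ from (2), (10) and (13). For $r=2$, direct differentiation also gives

$$(Hv|v)=\sum_{i=1}^n\mu(C_i)v_i^2-\frac12\sum_{i=1}^{n-1}h_if(b_i)(v_i+v_{i+1})^2. \tag{14}$$

Fix a smooth function $Y$ on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$, with $\int_0^1Y(s)ds=\int_0^1sY(s)ds=0$. For each $i$ with $v_i+v_{i+1}\ne0$, define $\zeta_i(u):=Y(|u-b_i|/|C|)$ on each of the two cells $C$ adjacent to $b_i$, with $\zeta_i(b_i):=1$ and $\zeta_i:=0$ elsewhere. For large $n$, the sum $\zeta$ of these functions is smooth and supported in $L$. Its derivative of order $j\le2$ is $O(\eta^{-j})$.

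Adding $\varepsilon\zeta$ to $f$ changes neither the mass nor the mean of any cell, so $x$ remains an equilibrium. By (14), it lowers $(Hv|v)$ by $\varepsilon\big(\int V^2+o(1)\big)$. Thus $(Hv|v)$ becomes negative for all $\varepsilon\in[C\eta^2,2C\eta^2]$, if the constant $C$ is large. The determinant of the new Hessian is a polynomial in $\varepsilon$ that does not vanish at $0$. We choose $\varepsilon$ in this range so that it is nonzero.

For large $n$, the function $w:=\varepsilon\zeta$ therefore makes $f+w$ a smooth density satisfying $(\mathcal R)$, with a nondegenerate equilibrium at level $n$ that is not a local minimum. Moreover $\sup|w|=O(\eta^2)$, $\sup|w'|=O(\eta)$ and, by concavity of $\varpi$,

$$|w'(u)-w'(u')|\le C'\min(|u-u'|,\eta)\le C'\frac{\eta}{\varpi(\eta)}\,\varpi(|u-u'|),\qquad\frac{\eta}{\varpi(\eta)}\to0 .$$

By (14) and the implicit function theorem, such an equilibrium survives any continuous change of the density that is small enough, uniformly and in $L^1((1+u^2)du)$.

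Now iterate at levels $n_1<n_2<\cdots$. Choose them so large that the perturbations are summable in all the above senses, with a sum as small as required, and that those made after stage $\nu$ together preserve the equilibrium created at stage $\nu$. The limit density has, at each level $n_\nu$, an equilibrium other than its global minimum. Starting from the uniform density with $L=[1/4,3/4]$ gives the first example. Starting from the Normal density with $L=[\nu,\nu+1/2]$ at stage $\nu$ gives the second.

**Examples:** The following ends are regular:

- a finite end near which $f(u)=(M-u)^{a}f_0(u)$, where $a>-1$, $f_0(M)>0$ and $f_0'$ is Lipschitz: take $\ell=M-u$, $\gamma=-1$, $p=a$;
- a power tail, with $u\varphi'\to-p$, $u^2\varphi''\to p$ and $p>r+1$: take $\ell=u$;
- a tail proportional to $u^ae^{-cu^\kappa}$ with $c,\kappa>0$, or a translate of it: take $\ell=u^{1-\kappa}$, $\gamma=0$;
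- both ends of a log-normal density: take $\ell=u/|\ln u|$.

In these cases the conditions on $f$ amount to $\ell f'/f\to-p$ and $\ell^2f''/f\to p(p+\gamma)$. They are preserved by adding a function with the same $\ell$ and $p$. They are also preserved by adding a function $f_1$ such that $f_1$, $\ell f_1'$ and $\ell^2f_1''$ are $o(f)$. Hence Theorem 1(a) applies to:

- every finite mixture of Normal distributions, in particular every Gaussian kernel density estimate;
- every finite mixture of Gamma distributions, of Beta distributions, or of log-normal distributions, with no restriction on the parameters;
- every finite mixture of Student distributions with more than $r$ degrees of freedom and arbitrary locations and scales;
- every density $e^{-P}$ on $\mathbb R$ with $P$ a polynomial, such as a double well;
- every positive density with a Lipschitz derivative on a compact interval.

For bounded examples, it follows that a VQ algorithm with enough prototypes cannot be trapped, however many modes $f$ has.

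**Corollary 3** *Let $r=2$, let $I$ be bounded, assume $(\mathcal R)$ and let $n\ge n_0$. Let $(\omega^t)$ be independent with distribution $\mu$, and let $\varepsilon_t\in(0,1)$ satisfy $\sum\varepsilon_t=+\infty$ and $\sum\varepsilon_t^2<+\infty$. For any $X^0\in F_n$, the sequence*

$$X_i^{t+1}=X_i^t+\varepsilon_{t+1}\mathbf 1_{C_i(X^t)}(\omega^{t+1})\,(\omega^{t+1}-X_i^t),\qquad1\le i\le n,$$

*converges a.s. to the unique global minimum of $E_n$ in $F_n$.*

**Proof:** We use [14, Theorem 27], in the form recalled in [5, Theorem 2.3(ii)]. It states that if $\mu$ is absolutely continuous with compact support, and the continuous extension of $\nabla E_n$ has finitely many zeros in $\overline F_n$, then $X^t$ converges a.s. to one of them. On $\overline F_n$, the equation $G_i=0$ forces $h_{i-1}$ and $h_i$ to be both zero or both positive. The numbers $h_0,\dots,h_n$ cannot all vanish, so every zero lies in $F_n$. Theorem 1 concludes. $\diamond$

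**Remark:** The level $n_0$ is obtained by compactness, and the proof gives no explicit value for it. It necessarily depends on $f$, since the perturbation above produces smooth densities satisfying $(\mathcal R)$ with several equilibria at an arbitrarily high level.
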